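\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conclusion}[theorem]{Conclusion}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cKL}{\mathcal{KL}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{Nonlinear Model Predictive Control with Abstract Updates and Deferred Resets:\\
Worst Case Performance under Jumps of the Value Function}
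\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study model predictive control without terminal conditions in which a precomputed control is corrected by an abstract update. We assume a nominal relaxed Lyapunov inequality of degree $\alpha$ for the horizon $N$, a margin to the state constraints, and Lipschitz type bounds on the effect of the update. The performance estimate of Pannek, Michael and Gerdts pays for the jumps of the optimal value function in every step, so its tolerance does not vanish with the disturbance bound $\Delta$. We add to their algorithm one test which may defer the reset of the nominal state. For bounded jumps, the tolerance then exceeds the jump constant of the stage cost only by a term of order $\Delta$, $\sqrt{\Delta}$ or $1/\ln(1/\Delta)$, according to whether deviations propagate with a factor $L<1$, $L=1$ or $L>1$. For $L\ge(1-\alpha)^{1/N}$ no controller has a better leading constant in the worst case. If the stage cost does not jump, the constraints are not tightened and the nominal inequality holds on a sublevel set, then no regularity of the value function needs to be assumed: for small disturbances the nominal performance bound persists up to a H\"older term, whose critical exponent we determine. Under the usual comparison bounds we also prove regional input-to-state stability for small disturbances. For Lipschitz data, the results cover safeguarded sensitivity, realtime and hierarchical updates.
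\end{abstract}

\section{Introduction}

Model predictive control (MPC) builds a feedback from the solutions of finite horizon optimal control problems. Its stability can be enforced by terminal constraints and terminal costs. It can also be deduced without them from a relaxed Lyapunov inequality, which in addition bounds the closed loop cost, see \cite{GR2008} and \cite{G2009}. Since optimization takes time, the problem is often solved in advance for a predicted state, and the control is corrected once the measurement arrives. Such updates may rely on sensitivities \citep{ZB2009}, realtime iterations \citep{DBS2005} or a hierarchy of iterations \citep{BDKS2007}.

Extending \cite{PG2012}, \cite{PMG2013} treat these techniques as instances of one abstract update. They assume that the stage cost and the optimal value function $V_N$ are Lipschitz up to jumps of size $S_\ell$ and $S_V$. Their main result, Theorem~9, bounds the closed loop cost outside a residual set after each stage cost has been reduced by a tolerance of at least
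\begin{equation}\label{eq:old}
 L_\ell(\Delta_x+\Delta_p)+S_\ell+\frac{L_V(2\Delta_x+3\Delta_p)+2S_V}{\alpha}.
\end{equation}
Here $\Delta_x,\Delta_p$ bound the disturbances and $\alpha$ is the nominal degree of suboptimality. Practical stability is deduced from this estimate. The term $2S_V/\alpha$ remains however small the disturbances are. This reflects a real difficulty, since state constraints can make $V_N$ discontinuous and leave MPC without any robustness, cf.\ \cite{GMTT2004}.

Later estimates for MPC without terminal conditions rest on continuity of the value function, see \cite{GP2015}. \cite{MWPNG2026} prove such continuity uniformly in the horizon for quadratic costs in the absence of state constraints. Discontinuous value functions have been handled by constraints that tighten along the horizon \citep{GMTT2007}, and by terminal conditions when there are no hard state constraints \citep{ABRR2017}. Closest to our aim, \cite{KZ2022} relax the initial condition and obtain input-to-state stability (ISS) together with a performance bound. They use terminal conditions and an incremental Lyapunov function, possibly after prestabilization, so that deviations from a nominal trajectory decay.

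In this work deviations may grow by any factor $L$ per step, and $V_N$ may jump. We change one step of the algorithm of \cite{PMG2013}. The nominal state is reset to the new prediction only if the resulting increase of $V_N$ is covered by a budget accumulated since the last reset. This costs at most one more optimization per step. Assuming the nominal relaxed Lyapunov inequality, a constraint margin and Lipschitz type bounds for the update, we prove the following for suitable budgets.
\begin{itemize}
\item[(a)] Jumps need to be paid for only once in $m$ steps, for any $m$ which the margin allows (Theorem~\ref{thm:tol}). For bounded jumps the tolerance therefore tends to $S_\ell$ with the disturbance, at explicit rates. If $L\ge(1-\alpha)^{1/N}$, it is the worst case optimum over all controllers, exactly for an unlimited margin and asymptotically for each fixed margin (Theorem~\ref{thm:lower}).
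\item[(b)] Let $S_\ell=0$, let the constraints be untightened, and let the nominal inequality hold on a sublevel set of $V_N$. Then the regularity assumption on $V_N$ can be dropped. For small disturbances the nominal estimate holds with the same $\alpha$, up to a H\"older term in the disturbances that actually occur (Proposition~\ref{prop:auto} and Theorem~\ref{thm:holder}). The critical exponent cannot be increased (Theorem~\ref{thm:exponent}).
\item[(c)] Under the usual comparison bounds, practical stability improves to regional ISS for small disturbances, with no assumption on jumps (Theorem~\ref{thm:iss}).
\end{itemize}

The test combines known ideas. Choosing between a measured and a previously predicted initial state is common in stochastic MPC, see \cite{FGMS2013}. Memory and hysteresis were used to robustify MPC by \cite{TSMT2007}. Checking the relaxed Lyapunov inequality over several steps at runtime is taken from \cite{PW2011}, and waiting until accumulated small costs match a large one is the rent-or-buy rule of \cite{KMRS1988}. Our contribution consists of the estimates (a)--(c) and the lower bounds.

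Section~\ref{sec:setup} states the assumptions and the algorithm. Feasibility, performance and stability are treated in this order in Section~\ref{sec:main}. Section~\ref{sec:updates} applies the results to specific updates, Section~\ref{sec:examples} contains the worst case examples, and Section~\ref{sec:end} lists open points.

\section{Setup and Preliminaries}\label{sec:setup}

We write $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$, and use the standard classes $\cK_\infty$ and $\cKL$ of comparison functions. The model is
\[
 x(n+1)=f(x(n),u(n),p(n)),
\]
with state, control and parameter in metric spaces $X$, $U$, $P$, and with stage cost $\ell(x,u,p)\ge0$. The plant has to satisfy $x\in\X$ and $u\in\U$. The optimization uses a state constraint $\X_0\subseteq\X$, which we call untightened if $\X_0=\X$.

Given a horizon $N\ge2$, we join the state and the parameter forecast to $z=(x,p)\in Z:=X\times P^N$ and set
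\begin{gather*}
 d(z,z'):=d_X(x,x')+\max_{0\le k<N}d_P(p(k),p'(k)),\\
 F(z,u):=(f(x,u,p(0)),Tp),\qquad \ell(z,u):=\ell(x,u,p(0)),
\end{gather*}
where $(Tp)(k):=p(\min\{k+1,N-1\})$. A sequence in $\U^N$ is admissible for $z$ if the predicted states $x(1),\dots,x(N)$ lie in $\X_0$. The value $V_N(z)\in[0,\infty]$ is the infimum of $\sum_{k=0}^{N-1}\ell(z(k),u(k))$ over these sequences. It does not exceed the corresponding infinite horizon value. Where a minimizer exists, we fix one, denote its first element by $\mu_N(z)$, and write
\[
 g(z):=F(z,\mu_N(z)),\qquad \ell_\mu(z):=\ell(z,\mu_N(z)).
\]
The following two assumptions are in force in Sections~\ref{sec:setup} and~\ref{sec:main}.

\begin{assumption}\label{ass:nom}
Minimizers exist on a set $\cF\subseteq Z$ with $g(\cF)\subseteq\cF$, and for some $\alpha\in(0,1)$
\begin{equation}\label{eq:rli}
 V_N(y)-V_N(g(y))\ge\alpha\,\ell_\mu(y)\qquad\text{for all }y\in\cF .
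\end{equation}
There is a margin $\rho\in(0,\infty]$ such that $A:=\{z: d(z,y)\le\rho\text{ for some }y\in\cF\}$ is contained in $\X\times P^N$.
\end{assumption}

\begin{assumption}\label{ass:upd}
There are $q\ge1$, $L>0$ and $L_\ell,S_\ell\ge0$ such that, for all $y\in\cF$ and $z\in Z$ with $r:=d(z,y)\le\rho$, the set $\cU(z,y)$ of all $u\in\U$ satisfying
\begin{align}
 d(F(z,u),g(y))&\le Lr,\label{eq:U1}\\
 \ell(z,u)&\le\bigl(\ell_\mu(y)^{1/q}+L_\ell r\bigr)^q+S_\ell\label{eq:U2}
\end{align}
is nonempty.
\end{assumption}

An \emph{abstract update} is any rule, possibly with memory, that selects an element of $\cU(z,y)$. For $q=1$, \eqref{eq:U2} is one side of the stage cost condition in \cite[Assumption~8]{PMG2013}, while $q=2$ suits quadratic costs. Condition \eqref{eq:U1} is discussed in Remark~\ref{rem:compare}. Both assumptions survive a decrease of $\rho$ and an increase of $L$.

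Let $W:=V_N$ on $\cF$ and $W:=\infty$ elsewhere, and let $\bar v:=\sup_{\cF}V_N$. The algorithm depends on a \emph{budget function} $b:[0,\infty)\to\R$. It keeps a nominal state $y(n)$ next to the measured state $z(n)$.

\begin{algo}\label{alg}
Choose $y(0)\in\cF$, compute $\mu_N(y(0))$ and set $B:=0$. For $n=0,1,\dots$:
\begin{enumerate}
\item[(1)] Measure $z(n)$ and let $r(n):=d(z(n),y(n))$.
\item[(2)] Update $\mu_N(y(n))$ to some $u(n)\in\cU(z(n),y(n))$ and apply $u(n)$.
\item[(3)] Predict $\hat z(n+1):=F(z(n),u(n))$. Solve the optimal control problems for $\hat z(n+1)$ and $g(y(n))$, and let $J(n):=W(\hat z(n+1))-W(g(y(n)))$.
\item[(4)] Add $b(r(n))$ to $B$. If $J(n)\le B$, \emph{reset}: set $y(n+1):=\hat z(n+1)$ and $B:=0$. Otherwise set $y(n+1):=g(y(n))$.
\end{enumerate}
\end{algo}

Resetting in every step gives the scheme of \cite{PMG2013}. A deferred reset does not open the loop, because the update still receives each measurement. The disturbances are measured by
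\[
 \delta(0):=d(z(0),y(0)),\qquad \delta(n):=d(z(n),\hat z(n)),\quad n\ge1 .
\]
They comprise model errors and revisions of the forecast. The bounds behind \eqref{eq:old} correspond to $\delta(n)\le\Delta:=\Delta_x+\Delta_p$.

The resets cut time into \emph{cycles}. A cycle starts at time $0$ or directly after a reset, and ends with the next reset if there is one. If the cycle containing $n$ starts at $t$, then $n$ has \emph{age} $k=n-t+1$, and $g(y(n))=g^k(y(t))$. We abbreviate
\[
 s_k:=1+L+\dots+L^{k-1},\qquad \sigma_m:=s_1+\dots+s_m ,
\]
and note that $\sigma_m/m$ is nondecreasing. Within a cycle $W$ decays geometrically, by the following elementary observation.

\begin{lemma}\label{lem:decay}
The inequality
\begin{equation}\label{eq:obs}
 W(y)\le\gamma\sum_{j=0}^{M-1}\ell_\mu(g^j(y))\qquad\text{for all }y\in\cF
\end{equation}
holds with $(M,\gamma)=(N,1)$. Whenever it holds with $M\in\N$ and $\gamma\ge1$, we have $W(g^k(y))\le\nu_kW(y)$ on $\cF$, where $\nu_k:=(1-\alpha/\gamma)^{\lfloor k/M\rfloor}$.
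\end{lemma}

\begin{proof}
Each $g^{j+1}(y)$ is the first successor under an admissible sequence. Hence the controls $\mu_N(g^j(y))$, $j<N$, are admissible for $y$, which proves the first claim. Summing \eqref{eq:rli} over $M$ steps and using \eqref{eq:obs} gives $W(g^M(y))\le(1-\alpha/\gamma)W(y)$. Since $W\circ g\le W$ on $\cF$, the second claim follows.
\end{proof}

From now on $(M,\gamma)$ is a fixed pair satisfying \eqref{eq:obs}. The choice $(N,1)$ needs no assumption. Under a controllability condition $V_N\le\gamma\ell_\mu$ one may take $M=1$.

\section{Stability and Feasibility}\label{sec:main}

We call the closed loop \emph{feasible} if $y(n)\in\cF$ and $r(n)\le\rho$ for all $n$. Then every step of Algorithm~\ref{alg} is defined and the plant satisfies its constraints. One criterion serves for all budgets used below.

\begin{theorem}\label{thm:feas}
Let $\delta(n)\le\Delta$ for all $n$, and let $m\in\N$ and $a\ge0$ satisfy $c:=s_m\Delta+a\le\rho$. Suppose that $Lr(n)\le a$ whenever $r(0),\dots,r(n)\le c$, the age of $n$ is at least $m$, and no reset occurs at $n$. Then the closed loop is feasible and $r(n)\le c$ for all $n$.
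\end{theorem}

\begin{proof}
A reset requires $W(\hat z(n+1))<\infty$, and $g(\cF)\subseteq\cF$. Thus $y(n)\in\cF$ as long as the algorithm runs. In a cycle starting at $t$, \eqref{eq:U1} and the triangle inequality give
\begin{equation}\label{eq:rec}
 r(t)=\delta(t),\qquad r(n)\le Lr(n-1)+\delta(n)\quad\text{for }n>t .
\end{equation}
Assume $r(j)\le c$ for $j<n$. If $n$ has age $k\le m$, then $r(n)\le s_k\Delta\le c$. Otherwise $n-1$ has age at least $m$ and is not a reset, so $r(n)\le a+\Delta\le c$.
\end{proof}

Let $D(n):=W(y(n))-W(g(y(n)))\ge\alpha\ell_\mu(y(n))$. The increment $W(y(n+1))-W(y(n))$ equals $J(n)-D(n)$ at a reset and $-D(n)$ otherwise. If the cycle containing $K$ starts at $t\le K$, the test in step (4) therefore yields
\begin{equation}\label{eq:tele}
 W(y(K))+\sum_{n<K}D(n)\le W(y(0))+\sum_{n<t}b(r(n)).
\end{equation}
To see when the test is passed, we quantify the jumps.

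\begin{definition}\label{def:jump}
A constant $\Gamma\ge0$ and a nondecreasing function $S:[0,\infty)\to[0,\infty]$ form a \emph{jump bound} if
\[
 W(F(z,u))\le W(g(y))+\Gamma\, d(z,y)^q+S\bigl(W(g(y))\bigr)
\]
for all $y\in\cF$, all $z$ with $d(z,y)\le\rho$ and all $u\in\cU(z,y)$.
\end{definition}

If the predictions $F(z,u)$ stay in $\cF$ and $|V_N(y)-V_N(y')|\le L_Vd(y,y')+S_V$ holds on $\cF$ up to distance $L\rho$, then $\Gamma=LL_V$ and $S\equiv S_V$ form a jump bound for $q=1$. This is the situation of \cite{PMG2013}. The value $S(v)=\infty$ also allows predictions for which the optimal control problem is infeasible. Our first performance result replaces \eqref{eq:old}.

\begin{theorem}\label{thm:tol}
Let $q=1$, let $(\Gamma,S)$ be a jump bound, and let $\delta(n)\le\Delta$ for all $n$. Take $m\in\N$ with $s_m\Delta\le\rho$, put $\bar S_m:=\sup_{y\in\cF}S(\nu_mW(y))$, and let $\eps\in\R$ satisfy
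\begin{equation}\label{eq:epsm}
 \eps\ge\eps_m:=S_\ell+\frac1m\Bigl(L_\ell\sigma_m\Delta+\frac{\Gamma s_m\Delta+\bar S_m}{\alpha}\Bigr).
\end{equation}
Run Algorithm~\ref{alg} with $b(r)=\alpha(\eps-S_\ell-L_\ell r)$. Then the closed loop is feasible, no cycle is longer than $m$, and for all $K\in\N$
\begin{equation}\label{eq:perf}
 \alpha\sum_{n<K}\bigl(\ell(z(n),u(n))-\eps\bigr)\le V_N(y(0))-V_N(y(K)).
\end{equation}
If $D(n)\ge\alpha\eps$ for all $n<K$, each summand in \eqref{eq:perf} may be replaced by its positive part.
\end{theorem}

\begin{proof}
By \eqref{eq:rec}, the deviation at age $k\le m$ is at most $s_k\Delta$. The account tested at age $k\le m$ thus satisfies
\begin{equation}\label{eq:account}
 B\ge\alpha k\bigl(\eps-S_\ell-L_\ell\Delta\,\sigma_k/k\bigr)\ge\frac km\bigl(\Gamma s_m\Delta+\bar S_m\bigr)\ge0,
\end{equation}
where we used $\sigma_k/k\le\sigma_m/m$. At age $m$, Lemma~\ref{lem:decay} and Definition~\ref{def:jump} give $J(n)\le\Gamma s_m\Delta+\bar S_m\le B$, so a reset occurs. Hence no cycle is longer than $m$, and Theorem~\ref{thm:feas} applies with $a=0$.

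By \eqref{eq:account} the budget of an unfinished cycle is nonnegative. We may therefore extend the last sum in \eqref{eq:tele} to all $n<K$ and obtain
\[
 \sum_{n<K}\bigl(D(n)+\alpha(L_\ell r(n)+S_\ell-\eps)\bigr)\le V_N(y(0))-V_N(y(K)).
\]
By \eqref{eq:rli} and \eqref{eq:U2}, the $n$th summand is at least $\alpha(\ell(z(n),u(n))-\eps)$. It is also nonnegative if $D(n)\ge\alpha\eps$.
\end{proof}

\begin{remark}\label{rem:compare}
(i) The last statement has the form of \cite[Theorem~9]{PMG2013}. Condition (iii) of that theorem requires $D(n)\ge\alpha\eps$ until the residual set is reached, and later costs are not counted. Estimate \eqref{eq:perf} covers all times. For constant $S$ our proof uses neither optimality nor the form of $T$. It thus applies, as in that reference, to any feedback and nonnegative function satisfying \eqref{eq:rli}, and to an unshifted forecast.

(ii) The proof in that reference identifies the state predicted under the updated control with the nominal successor. This identification gives \eqref{eq:U1} with $L=1$, whereas we allow any $L$. For $m=1$ every step is a reset, and $\eps_1=L_\ell\Delta+S_\ell+(LL_V\Delta+S_V)/\alpha$. For $L\le2$ this is at most \eqref{eq:old}.
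\end{remark}

The main gain comes from $m>1$. Let $\eps^*(\Delta,\rho):=\inf\{\eps_m: s_m\Delta\le\rho\}$.

\begin{conclusion}\label{con:rates}
Let $q=1$, $S\equiv S_V\in(0,\infty)$ and $L_\ell>0$. For each fixed $\rho\in(0,\infty]$, as $\Delta\to0$,
\[
 \eps^*(\Delta,\rho)-S_\ell\sim
 \begin{cases}
  L_\ell\Delta/(1-L), & L<1,\\[1mm]
  \sqrt{2L_\ell S_V\Delta/\alpha}, & L=1,\\[1mm]
  \dfrac{S_V\ln L}{\alpha\ln(1/\Delta)}, & L>1.
 \end{cases}
\]
\end{conclusion}

\begin{proof}
Let $L<1$ and let $\Delta$ be small. Then all $m$ are allowed, and $\eps_m-S_\ell\to L_\ell\Delta/(1-L)$ as $m\to\infty$. Since $\sigma_m\ge m/(1-L)-L/(1-L)^2$, no $m$ gives a smaller value once $L_\ell\Delta L/(1-L)^2\le S_V/\alpha$.

For $L=1$ we have $\eps_m-S_\ell=L_\ell\Delta m/2+S_V/(\alpha m)+(L_\ell/2+\Gamma/\alpha)\Delta$. The minimum is attained at $m\sim\sqrt{2S_V/(\alpha L_\ell\Delta)}$, where $s_m\Delta\to0$.

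For $L>1$ put $m_*:=\ln(1/\Delta)/\ln L$ and fix $\kappa\in(0,1)$. The choice $m=\lfloor(1-\kappa)m_*\rfloor$ gives $\Delta\sigma_m/m\le s_m\Delta=O(\Delta^\kappa)$, hence $\eps_m-S_\ell\sim S_V/(\alpha(1-\kappa)m_*)$. For $m\le(1+\kappa)m_*$ we have $\eps_m-S_\ell\ge S_V/(\alpha(1+\kappa)m_*)$. At the first larger $m$ we have $\Delta\sigma_m/m\ge\Delta L^{m-1}/m\to\infty$, and monotonicity of $\sigma_m/m$ excludes all further $m$. Now let $\kappa\to0$.
\end{proof}

The slow rates are caused by jumps that keep their size where $V_N$ is small. In two common situations such jumps cannot occur. Given a target $x_*$ and a parameter value $p_*$, we write $|z|$ for the distance from $z$ to $(x_*,(p_*,\dots,p_*))$.

\begin{proposition}\label{prop:auto}
Suppose that one of the following holds.
\begin{itemize}
\item[(i)] $S_\ell=0$, $\X_0=\X$, and $\{z\in A:V_N(z)\le c_0\}\subseteq\cF$ for some $c_0>0$.
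\item[(ii)] $\{z:|z|\le R\}\subseteq\cF$ for some $R\in(0,\infty]$, and $c_1|y|^q\le V_N(y)\le c_2|y|^q$ on $\cF$ with $c_1,c_2>0$.
\end{itemize}
Then, after decreasing $\rho$ if necessary, there are a jump bound $(\Gamma,S)$, $C_V\ge0$ and $v_0\in(0,\infty]$ with
\begin{equation}\label{eq:rel}
 S(v)\le C_Vv\qquad\text{for all }v\le v_0 .
\end{equation}
In case (ii) with $R=\infty$ we have $v_0=\infty$, and $\rho$ is unchanged.
\end{proposition}

\begin{proof}
Take $y,z,u$ as in Definition~\ref{def:jump}, and put $r:=d(z,y)$, $z_1:=F(z,u)$ and $v:=W(g(y))$.

(i) Let $r\le\rho\min\{1,L^{-N-1}\}$. For $k=1,\dots,N$ choose $u_k\in\cU(z_k,g^k(y))$ and set $z_{k+1}:=F(z_k,u_k)$. By induction $d(z_k,g^k(y))\le L^kr\le\rho$ for $k\le N+1$. So these choices are possible, all $z_k$ lie in $A$, and $(u_1,\dots,u_N)$ is admissible for $z_1$. From \eqref{eq:U2} and \eqref{eq:rli} we get
\[
 V_N(z_1)\le2^{q-1}\sum_{k=1}^N\bigl(\ell_\mu(g^k(y))+(L_\ell L^kr)^q\bigr)\le C_Vv+\Gamma r^q
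\]
with $C_V:=2^{q-1}/\alpha$ and $\Gamma:=2^{q-1}L_\ell^q\sum_{k=1}^NL^{kq}$. If also $\Gamma r^q\le c_0/2$ and $v\le v_0:=c_0/(2C_V)$, then $z_1\in\cF$, and the bound holds for $W(z_1)$.

(ii) We have $|z_1|\le(v/c_1)^{1/q}+Lr$. For $v\le v_0:=c_1(R/2)^q$ and $r\le R/(2L)$ this implies $z_1\in\cF$ and $W(z_1)\le C_Vv+\Gamma r^q$, now with $C_V:=2^{q-1}c_2/c_1$ and $\Gamma:=2^{q-1}c_2L^q$.

In both cases put $S(v):=C_Vv$ for $v\le v_0$ and $S(v):=\infty$ otherwise.
\end{proof}

Neither case requires continuity of $V_N$. Under \eqref{eq:rel} we can use a budget that does not depend on the size of the disturbance. For $L>1$ define
\begin{equation}\label{eq:theta}
 \eta:=(1-\alpha/\gamma)^{1/(qM)},\qquad \theta:=\frac{q\ln(1/\eta)}{\ln(L/\eta)} .
\end{equation}

\begin{theorem}\label{thm:holder}
Let $S_\ell=0$ and $L>1$, and let a jump bound satisfy \eqref{eq:rel}. Suppose that $\bar v<\infty$ (regional case) or $v_0=\rho=\infty$ (global case). Let $\vartheta:=\min\{1,\theta\}$ if $\theta\ne1$, and let $\vartheta\in(0,1)$ be arbitrary if $\theta=1$. Run Algorithm~\ref{alg} with $b(r)=\Lambda r^q$, where $\Lambda>\Gamma$.

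Then there are $C,\Delta_0>0$, with $\Delta_0=\infty$ in the global case, such that for all $y(0)\in\cF$ and all disturbances with $\delta(n)\le\Delta_0$ the closed loop is feasible and
\begin{equation}\label{eq:holder}
 \alpha\sum_{n<K}\ell(z(n),u(n))\le V_N(y(0))+C\bigl(V_N(y(0))+E_K\bigr)^{1-\vartheta/q}E_K^{\vartheta/q}
\end{equation}
for all $K\in\N$, where $E_K:=\sum_{n<K}\delta(n)^q$. If $C_V=0$, one may take $\vartheta=1$. The constants $C,\Delta_0$ depend only on $\alpha$, $M$, $\gamma$, $q$, $L$, $L_\ell$, $\Gamma$, $\Lambda$, $C_V$, $v_0$, $\bar v$, $\rho$ and $\vartheta$.
\end{theorem}

\begin{proof}
Below, $C$ denotes changing constants with the stated dependence, and $0^0:=1$.

\emph{Step 1: feasibility.} Choose $m_0\ge M$ with $\nu_{m_0}\bar v\le v_0$, taking $m_0=M$ in the global case. Suppose that $n$ has age $k\ge m_0$ in a cycle starting at $t$, and that no reset occurs at $n$. Then $\Lambda r(n)^q\le B<J(n)\le\Gamma r(n)^q+C_V\nu_kW(y(t))$, that is,
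\begin{equation}\label{eq:noreset}
 r(n)^q<\frac{C_V}{\Lambda-\Gamma}\,\nu_kW(y(t)).
\end{equation}
In the regional case choose $m\ge m_0$ so large that $a:=L(C_V\nu_m\bar v/(\Lambda-\Gamma))^{1/q}<\rho$, and then $\Delta_0>0$ with $s_m\Delta_0+a\le\rho$. Theorem~\ref{thm:feas} gives feasibility. In the global case $r(n)\le\rho$ holds trivially.

\emph{Step 2: one cycle.} Consider the part of a cycle that lies before time $K$. Let $\ell_k$, $r_k$, $\delta_k$ be the values of $\ell_\mu(y(n))$, $r(n)$, $\delta(n)$ at age $k$, and put
\[
 E:=\sum_k\delta_k^q,\qquad H:=E+\sum_k\ell_k,\qquad Q:=\sum_k\bigl(r_k^q+\ell_k^{1-1/q}r_k\bigr).
\]
We claim that
\begin{equation}\label{eq:cycle}
 Q\le C\,H^{1-\vartheta/q}E^{\vartheta/q}.
\end{equation}
If $E=0$, all $r_k$ vanish. Otherwise let $\xi:=(E/H)^{1/q}\in(0,1]$.

If the part has at least $M$ steps, then $W(y(t))\le\gamma H$ by \eqref{eq:obs}. Moreover $\nu_k\le\eta^{q(k-M)}$. For $k>M$ we thus have $\ell_k\le\nu_{k-1}W(y(t))/\alpha\le C\eta^{qk}H$. For $k\le M$ the same bound follows from $\ell_k\le H$.

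We estimate $r_k$ in two ways. First, \eqref{eq:rec} gives $r_k\le s_kE^{1/q}\le CL^k\xi H^{1/q}$. Second, $r_k\le\delta_k+C\eta^kH^{1/q}$. This follows from $r_k\le s_{m_0}H^{1/q}$ if $k\le m_0$, and from \eqref{eq:rec} together with \eqref{eq:noreset} at age $k-1$ if $k>m_0$. Hence
\[
 r_k\le\delta_k+CH^{1/q}w_k,\qquad w_k:=\min\{L^k\xi,\eta^k\}.
\]
We have $w_k^q\le\eta^{(q-1)k}w_k$, and $\sum_k\ell_k^{1-1/q}\delta_k\le H\xi$ by H\"older's inequality. Therefore
\[
 Q\le CH(\xi^q+\xi+G),\qquad G:=\sum_k\eta^{(q-1)k}w_k .
\]
Let $k_*:=\ln(1/\xi)/\ln(L/\eta)$. By \eqref{eq:theta}, $\eta^{qk_*}=\xi^\theta$ and $L\eta^{q-1}=(L/\eta)^{1-\theta}$. Splitting $G$ at $k_*$ gives
\[
 G\le\xi\sum_{0\le k\le k_*}(L/\eta)^{(1-\theta)k}+\frac{\xi^\theta}{1-\eta^q}.
\]
The first term is at most $C\xi$ if $\theta>1$, at most $C\xi^\theta$ if $\theta<1$, and at most $\xi(1+k_*)$ if $\theta=1$. In each case $G\le C\xi^\vartheta$, which proves \eqref{eq:cycle}. If $C_V=0$, then \eqref{eq:noreset} is impossible. No cycle is then longer than $m_0$, so $G\le C\xi$.

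\emph{Step 3: summation.} Let $H_K$ and $Q_K$ be the sums of $H$ and $Q$ over all cycles. H\"older's inequality and \eqref{eq:cycle} give $Q_K\le CH_K^{1-\vartheta/q}E_K^{\vartheta/q}$. Since $b\ge0$, \eqref{eq:tele} implies
\begin{equation}\label{eq:nomsum}
 \alpha\sum_{n<K}\ell_\mu(y(n))\le V_N(y(0))+\Lambda Q_K .
\end{equation}
By Young's inequality, $H_K\le V_N(y(0))/\alpha+H_K/2+CE_K$. Thus $H_K\le C(V_N(y(0))+E_K)$. Finally, \eqref{eq:U2} gives $\ell(z,u)\le\ell_\mu(y)+C(r^q+\ell_\mu(y)^{1-1/q}r)$. With \eqref{eq:nomsum}, the left side of \eqref{eq:holder} is therefore at most $V_N(y(0))+CQ_K$, and the bounds on $Q_K$ and $H_K$ complete the proof.
\end{proof}

\begin{remark}
(i) For each $\alpha'\in(0,\alpha)$, Young's inequality turns \eqref{eq:holder} into the finite gain estimate
\[
 \alpha'\sum_{n<K}\ell(z(n),u(n))\le V_N(y(0))+C'\sum_{n<K}\delta(n)^q .
\]
After an arbitrarily small loss in $\alpha$, the tolerance is thus of order $\Delta^q$ and has no jump term.

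(ii) With $M=1$ and Proposition~\ref{prop:auto}(ii), the constants do not depend on $N$ as long as the constants in the hypotheses do not. For $q=2$ and $M=1$ we have $\theta>1$ exactly if $(1-\alpha/\gamma)L^2<1$. The corresponding threshold, and the idea of balancing error growth against the decay of the cost, appear in the continuity estimates of \cite[Propositions~2 and~3]{MWPNG2026} for problems without state constraints.
\end{remark}

Our stability result needs neither a jump bound nor \eqref{eq:U2}.

\begin{theorem}\label{thm:iss}
Suppose that $\bar v<\infty$, that $\{z:|z|\le R\}\subseteq\cF$ for some $R>0$, and that there are $\alpha_1,\alpha_2\in\cK_\infty$ with
\[
 \ell(x,u,p)\ge\alpha_1\bigl(d_X(x,x_*)+d_P(p,p_*)\bigr)\ \text{ on }X\times\U\times P,\qquad V_N(y)\le\alpha_2(|y|)\ \text{ on }\cF .
\]
Run Algorithm~\ref{alg} with any $b\in\cK_\infty$ satisfying $b(r)\ge\alpha_2(2Lr)$. Then there are $\Delta_0>0$, $\beta\in\cKL$ and $\psi\in\cK_\infty$ such that for all $y(0)\in\cF$ and all disturbances with $\Delta:=\sup_n\delta(n)\le\Delta_0$ the closed loop is feasible and
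\[
 |z(n)|\le\beta(|z(0)|,n)+\psi(\Delta)\qquad\text{for all }n\in\N_0 .
\]
\end{theorem}

\begin{proof}
The state and each entry of the forecast occur in some stage cost, so $|y|\le2\alpha_1^{-1}(V_N(y))$. Put $a_m:=2\alpha_1^{-1}(\nu_m\bar v)$, which tends to zero. By Lemma~\ref{lem:decay}, $|g(y(n))|\le a_m$ at all ages $k\ge m$.

Call $m$ suitable if $c_m:=s_m\Delta+a_m\le\min\{\rho,R/(2L)\}$. Let $m$ be suitable and $r(n)\le c_m$. If $|g(y(n))|\le Lr(n)$, then $|\hat z(n+1)|\le2Lr(n)\le R$. This gives $J(n)\le\alpha_2(2Lr(n))\le B$, so a reset occurs. Without a reset at an age $k\ge m$ we therefore have $Lr(n)<a_m$. Theorem~\ref{thm:feas} yields feasibility and $r(n)\le c_m$ for all $n$. At a reset of age at most $m$ we have $J(n)\le m\,b(s_m\Delta)$. At any other reset, $J(n)\le W(\hat z(n+1))\le\alpha_2(a_m+Lc_m)$.

The algorithm does not depend on $m$. Hence all $r(n)$, and all $J(n)$ at resets, are bounded by
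\[
 \chi=\chi(\Delta):=\inf_{m\text{ suitable}}\max\{c_m,\ m\,b(s_m\Delta),\ \alpha_2(a_m+Lc_m)\}.
\]
This function is finite and nondecreasing on some interval $[0,\Delta_0]$. Choosing first $m$ large and then $\Delta$ small shows that $\chi(\Delta)\to0$ as $\Delta\to0$. So $\chi$ has a majorant in $\cK_\infty$.

Let $\Sigma:=\sum_{k<N}\ell_\mu(y(n+k))$. Since $d(y(j+1),g(y(j)))\le L\chi$ for all $j$, entry $k$ of the forecast in $y(n)$ lies within $kL\chi$ of entry $0$ of the forecast in $y(n+k)$. Thus $|y(n)|\le2\alpha_1^{-1}(\Sigma)+NL\chi$, which implies $\alpha_1(|y(n)|/4)\le\Sigma+\alpha_1(NL\chi/2)$. With $\phi(v):=\alpha\,\alpha_1(\alpha_2^{-1}(v)/4)$ we obtain
\[
 W(y(n+N))\le W(y(n))-\phi\bigl(W(y(n))\bigr)+\omega,\qquad \omega:=\alpha_1(NL\chi/2)+N\chi ,
\]
and $W(y(n+k))\le W(y(n))+N\chi$ for $k<N$.

We use the comparison principle from the proof of \cite[Lemma~3.5]{JW2001}. For $\phi\in\cK_\infty$ there are $\beta_0\in\cKL$ and $\psi_0\in\cK_\infty$ such that, for all $\omega\ge0$, each nonnegative sequence with $w_{j+1}\le w_j-\phi(w_j)+\omega$ obeys $w_j\le\beta_0(w_0,j)+\psi_0(\omega)$. Applied to $w_j=W(y(jN))$, it gives
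\[
 |z(n)|\le\chi+2\alpha_1^{-1}\Bigl(\beta_0\bigl(\alpha_2(|z(0)|+\Delta),\lfloor n/N\rfloor\bigr)+\psi_0(\omega)+N\chi\Bigr).
\]
The inequality $h(s+s')\le h(2s)+h(2s')$ for nonnegative nondecreasing $h$ separates $|z(0)|$ from $\Delta$ and proves the claim.
\end{proof}

Under Proposition~\ref{prop:auto}(ii), the budget $\Lambda r^q$ with $\Lambda\ge c_2(2L)^q$ qualifies for Theorems~\ref{thm:holder} and~\ref{thm:iss} at the same time.

\section{Update Techniques}\label{sec:updates}

In \cite{PMG2013} the conditions on the update are derived from regularity of the underlying nonlinear program. Conditions \eqref{eq:U1} and \eqref{eq:U2} can instead be checked online by evaluating $f$ and $\ell$. Given any proposed control $\tilde u$, the \emph{safeguarded update} applies $\tilde u$ if $\tilde u\in\cU(z,y)$, and $\mu_N(y)$ otherwise.

\begin{proposition}\label{prop:safe}
Let Assumption~\ref{ass:nom} hold. Suppose that $F(\cdot,u)$ and $\ell(\cdot,u)^{1/q}$ are Lipschitz on $A$ with constants $L'$ and $L_\ell'$, uniformly in $u\in\U$.
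\begin{itemize}
\item[(i)] Assumption~\ref{ass:upd} holds with $S_\ell=0$ for all positive $L\ge L'$ and all $L_\ell\ge L_\ell'$, and every safeguarded update is an abstract update.
\item[(ii)] Let both maps also be Lipschitz in $u\in\U$ with constants $L''$ and $L_\ell''$, uniformly on $A$. If $L\ge L'+L''L_u$ and $L_\ell\ge L_\ell'+L_\ell''L_u$, then every $\tilde u\in\U$ with $d_U(\tilde u,\mu_N(y))\le L_ud(z,y)$ is accepted.
\end{itemize}
\end{proposition}

\begin{proof}
The Lipschitz bounds in $z$ give $\mu_N(y)\in\cU(z,y)$, which is (i). For (ii), compare $(z,\tilde u)$ with $(z,\mu_N(y))$ and the latter with $(y,\mu_N(y))$.
\end{proof}

\subsection{Sensitivity Analysis}

In Euclidean spaces with $\U$ closed and convex, take for $\tilde u$ the projection of $\mu_N(y)+\Phi(z-y)$ onto $\U$, where $\Phi$ is an exact or approximate sensitivity matrix. Projections are nonexpansive, so Proposition~\ref{prop:safe}(ii) applies whenever $\|\Phi\|\le L_u$. No constraint qualification, second order condition or strict complementarity is involved, and the active set may change. Integer controls can be kept at their nominal values.

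\subsection{Realtime Iterations and Hierarchical MPC}

These methods carry iterates and derivatives from step to step, which our notion of an update permits. Their proposals are accepted whenever they obey the bound in Proposition~\ref{prop:safe}(ii). If the iteration fails to contract, the safeguard preserves the guarantees. The nominal problems in step (3) are still assumed to be solved exactly.

\begin{conclusion}
Let Assumption~\ref{ass:nom} hold with $\X_0=\X$ and $\cF=\{z:V_N(z)\le c_0\}$ for some $c_0\in(0,\infty)$, and let the data be Lipschitz as in Proposition~\ref{prop:safe}(i). Choose $L>1$. Then, for sufficiently large $\Lambda$ and sufficiently small disturbances, Algorithm~\ref{alg} with $b(r)=\Lambda r^q$ and any safeguarded update is feasible and satisfies \eqref{eq:holder}.
\end{conclusion}

\begin{proof}
Combine Propositions~\ref{prop:safe}(i) and~\ref{prop:auto}(i) with Theorem~\ref{thm:holder}.
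\end{proof}

\section{Worst Case Examples}\label{sec:examples}

In the following examples there is no parameter, so $Z=X$. In each of them $V_N$ is the true optimal value function, and Assumption~\ref{ass:upd} is met by the unchanged control $u=\mu_N(y)$.

\subsection{The Tolerance}

The first example has one integer control and a tightened constraint. The lower bound holds even for controllers that know the disturbance in advance.

\begin{theorem}\label{thm:lower}
Let $N\ge2$, $\alpha\in(0,1)$, $L\ge(1-\alpha)^{1/N}$, $L_\ell,L_V,S_V>0$ and $S_\ell\ge0$. There is a system satisfying Assumptions~\ref{ass:nom} and~\ref{ass:upd} with $q=1$ and $\rho=\infty$, with jump bound $\Gamma=LL_V$, $S\equiv S_V$, and with the following property. For every $\Delta>0$ there is a disturbance with $\delta(n)=\Delta$ under which every control sequence satisfies
\[
 \limsup_{K\to\infty}\frac1K\sum_{n<K}\ell(z(n),u(n))\ge\eps^*(\Delta,\infty).
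\]
For $S_\ell=0$, the maps $f$ and $\ell$ are continuous.
\end{theorem}

For $\rho=\infty$, estimate \eqref{eq:perf} can therefore be guaranteed for each $\eps>\eps^*(\Delta,\infty)$ and for no $\eps<\eps^*(\Delta,\infty)$. The system also satisfies the assumptions for each finite $\rho$. For these $L$, the asymptotic expressions in Conclusion~\ref{con:rates} are thus optimal, including their constants.

\begin{proof}
Let $\lambda:=(1-\alpha)^{1/N}$ and $\X=X=[0,\infty)^3$, with metric
\[
 d(x,x')=\kappa|x_1-x_1'|+|x_2-x_2'|+|x_3-x_3'|,\qquad \kappa:=\max\{\alpha/L_V,(1-\lambda)/L_\ell\}.
\]
For $u=(i,w)\in\U:=\{0,1\}\times[0,\infty)$ put
\begin{gather*}
 h:=x_1+i\,(L_Vw+S_V)/\alpha,\qquad e:=|x_2-iw|+x_3,\\
 f(x,u):=(\lambda h,Le,0),\qquad \ell(x,u):=(1-\lambda)h+L_\ell e+S_\ell\sgn x_3 .
\end{gather*}
Let $\X_0:=\{x_2=0\}$ and $\cF:=\{x_3=0\}$.

On $\cF$, admissibility forces $iw=x_2$ in each step, and $i=0$ is optimal if $x_2=0$. So we may take $\mu_N(y)=(\sgn y_2,y_2)$, and with the corresponding $h$,
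\[
 V_N(y)=(1-\lambda^N)h=\alpha y_1+L_Vy_2+S_V\sgn y_2 .
\]
As $g(y)=(\lambda h,0,0)$, \eqref{eq:rli} holds with equality. Applying $\mu_N(y)$ at $z$ instead of $y$ changes $h$ by $z_1-y_1$ and gives $e=|z_2-y_2|+z_3$. Since $\lambda\le L$ and $1-\lambda\le L_\ell\kappa$, this proves \eqref{eq:U1} and \eqref{eq:U2}. Moreover, $f$ maps into $\cF$, and $|V_N(y)-V_N(y')|\le L_Vd(y,y')+S_V$ on $\cF$. This gives the jump bound.

Let $y(0)=0$, $z(0)=(0,0,\Delta)$ and $z(n+1)=f(z(n),u(n))+(0,0,\Delta)$, with arbitrary controls $u(n)=(i_n,w_n)$. Since $(1-\lambda)h_n=h_n-z_1(n+1)$, we have
\[
 \sum_{n<K}\ell(z(n),u(n))=\Pi_K-z_1(K),\qquad
 \Pi_K:=\sum_{n<K}\Bigl(S_\ell+L_\ell e_n+i_n\frac{L_Vw_n+S_V}{\alpha}\Bigr).
\]
Put $\tau_0:=0$ and $\tau_n:=\min\{1,i_nw_n/z_2(n)\}\in[0,i_n]$ for $n\ge1$. Define $\tilde e_{-1}:=0$ and $\tilde e_n:=(1-\tau_n)L\tilde e_{n-1}+\Delta$. By induction $e_n\ge\tilde e_n$ and $i_nw_n\ge\tau_nL\tilde e_{n-1}$, so
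\[
 \Pi_K\ge\sum_{n<K}\Bigl(S_\ell+L_\ell\tilde e_n+\frac{\Gamma\tau_n\tilde e_{n-1}+i_nS_V}{\alpha}\Bigr).
\]
For fixed $(i_n)$, the right side is affine in each $\tau_n$ separately. Its minimum over $\tau_n\in[0,i_n]$, $1\le n<K$, is therefore attained with all $\tau_n\in\{0,1\}$.

For such a minimizer, cut $\{0,\dots,K-1\}$ into blocks that start at $0$ and at the times with $\tau_n=1$. On a block of length $m$, $\tilde e_n$ takes the values $s_1\Delta,\dots,s_m\Delta$. We assign to it the amount $(\Gamma s_m\Delta+S_V)/\alpha$ paid at the start of the next block. Each block except the last then contributes at least $m\eps_m$, and the last contributes at least $mS_\ell+L_\ell\sigma_m\Delta$.

As $m\to\infty$, $S_\ell+L_\ell\Delta\sigma_m/m$ tends to $\infty$ if $L\ge1$, and to $\lim_m\eps_m\ge\eps^*(\Delta,\infty)$ if $L<1$. For each $\eps<\eps^*(\Delta,\infty)$ there is hence a constant $C_\eps$ with $\Pi_K\ge K\eps-C_\eps$ for all $K$. If $z_1(K)$ has a bounded subsequence, the claim follows. Otherwise $\ell(z(n),u(n))\ge(1-\lambda)z_1(n)\to\infty$, and it follows as well.
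\end{proof}

\subsection{The Exponent}

The second example has Lipschitz data and untightened constraints.

\begin{theorem}\label{thm:exponent}
Let $N\ge2$, $\alpha\in(0,1)$, $q\ge1$ and $L>1$, and define $\eta,\theta$ by \eqref{eq:theta} with $(M,\gamma)=(N,1)$. For each $\vartheta>\min\{1,\theta\}$ there is a system satisfying Assumptions~\ref{ass:nom} and~\ref{ass:upd}, condition (i) of Proposition~\ref{prop:auto} and $\bar v<\infty$, for which no controller respecting the constraints achieves \eqref{eq:holder}, whatever $C,\Delta_0>0$.
\end{theorem}

\begin{proof}
For $\zeta\in(0,\eta)$ put $\kappa:=(\eta/\zeta)^N-1$ and $\pi:=(1-\alpha-\zeta^{qN})/(1-\zeta^q)$. Both are positive and tend to zero as $\zeta\to\eta$. For $\zeta$ close to $\eta$ we thus have $(1+\kappa)\zeta\le1$, and there is $\tau\in(0,1)$ with $(1-\tau^q)\zeta^{q(N-1)}=\pi$. On $X=[0,\infty)^3$ with the $1$-norm $|\cdot|$, and for $u\in\U:=\{0,1\}$, let
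\[
 f(x,u):=\bigl(\zeta x_1,\ \min\{Lx_2,\kappa\zeta x_1\},\ u\,(N+1+x_2)\bigr),\qquad
 \ell(x,u):=(\tau^ux_1+x_2+x_3)^q .
\]
Let $\X_0=\X:=\{x_3\le N+1\}$, $\cF:=\{|x|\le1\}$ and $\rho:=1$. The control $u=1$ is admissible exactly if $x_2=0$.

The control $u\equiv0$ keeps $\cF$ invariant and costs at most $N$ over the horizon. Using $u=1$ before the last step costs more than $N$. Hence $\mu_N=0$ on $\cF$, and $u=1$ is optimal in the last step whenever it is admissible. This gives
\[
 V_N(x)=\sum_{k<N}|g^k(x)|^q-\pi x_1^q\,\mathbf 1_{\{x_2=0\}},\qquad x\in\cF .
\]
If $x_2>0$, then $V_N(x)-V_N(g(x))=|x|^q-|g^N(x)|^q$, and $|g^N(x)|\le(1+\kappa)\zeta^Nx_1=\eta^Nx_1$. If $x_2=0$, the difference equals $|x|^q-(1-\alpha)x_1^q$. Since $\eta^{qN}=1-\alpha$, \eqref{eq:rli} holds in both cases. Assumption~\ref{ass:upd} holds with $u=0$, the given $L$, $L_\ell=1$ and $S_\ell=0$. From $V_N(x)\ge\tau^q|x|^q$ we get condition (i) of Proposition~\ref{prop:auto} with $c_0=\tau^q$.

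Let $y(0)=(1,0,0)$, so that $V_N(y(0))=\alpha\sum_{n\ge0}\zeta^{qn}$. Let $z(0)=(1,\delta,0)$ with $0<\delta\le\min\{1,\kappa\}$, and let there be no further disturbance. Then $z_2(n)=\min\{L^n\delta,\kappa\zeta^n\}>0$, so only $u\equiv0$ respects the constraints. Consequently
\[
 \alpha\sum_{n\ge0}\ell(z(n),0)-V_N(y(0))\ge\alpha\sum_{n\ge0}\zeta^{(q-1)n}\min\{L^n\delta,\kappa\zeta^n\}.
\]
The term $n=0$ of the last sum equals $\delta$. The first $n$ with $L^n\delta\ge\kappa\zeta^n$ satisfies $n\le1+\ln(\kappa/\delta)/\ln(L/\zeta)$. Its term is at least $\kappa\zeta^q(\delta/\kappa)^{\theta_\zeta}$, where $\theta_\zeta:=q\ln(1/\zeta)/\ln(L/\zeta)$. Choose $\zeta$ so close to $\eta$ that $\min\{1,\theta_\zeta\}<\vartheta$. As $E_K=\delta^q$, \eqref{eq:holder} would bound the left side by $O(\delta^\vartheta)$, which is impossible for $\delta\to0$.
\end{proof}

\subsection{Resetting in Every Step}

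A simple instance of the effect found by \cite{GMTT2004} shows that the test in step (4) cannot be omitted. On $\X=X=\R^2$ with the $1$-norm, let $\U=\{0,1\}$, $\X_0=\{x_2=0\}$ and
\[
 f(x,0)=(x_1/2,x_2),\qquad f(x,1)=(2x_1,0),\qquad \ell(x,u)=|x| .
\]
For $x_2=0$ we have $\mu_N(x)=0$ and $V_N(x)=(2-2^{1-N})|x_1|$. Otherwise $\mu_N(x)=1$ and $V_N(x)=|x|+(4-2^{3-N})|x_1|$. For $N\ge3$, \eqref{eq:rli} holds with $\alpha=1-2^{2-N}$, and $|x|\le V_N(x)\le5|x|$. With $\cF=\{V_N\le10\}$, $q=1$ and $L=2$, Proposition~\ref{prop:auto}(ii) and Theorems~\ref{thm:holder} and~\ref{thm:iss} apply.

Now reset in every step, apply $\mu_N(y(n))$, start at $y(0)=(1,0)$, and add the disturbance $(0,\Delta)$ at even times. The state then alternates between $(1,\Delta)$ and $(1/2,\Delta)$, for every $\Delta\in(0,1]$ and every $N\ge3$. The conclusions of both theorems fail.

\section{Conclusions and Outlook}\label{sec:end}

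Given a constraint margin and Lipschitz type bounds on the update, deferring resets removes the constant error that jumps of the value function cause in the analysis of MPC with abstract updates. For bounded jumps and $L\ge(1-\alpha)^{1/N}$ we determined the optimal tolerance, exactly for an unlimited margin and asymptotically otherwise. For untightened constraints and Lipschitz data, a relaxed Lyapunov inequality on a sublevel set yields a H\"older performance bound for small disturbances with no regularity assumption on the value function.

We have not determined the exact tolerance when the margin is comparable to the disturbance, and the constants in Theorems~\ref{thm:holder} and~\ref{thm:iss} are not optimized. Inexact solutions of the nominal problems and state triggered switches of the dynamics, which may violate \eqref{eq:U1}, also remain to be studied.

\end{document}
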